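# Functional Additive Models From Sparse to Dense Designs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing theory for the functional additive model relies on recovering the functional principal component scores of each subject, and therefore on densely sampled predictors. We remove this requirement. Two noisy measurements per trajectory suffice for consistent estimation of the component functions and of the regression functional, while one does not. This holds for scalar and functional responses, with unknown eigenfunctions and unknown, possibly non-Gaussian, distributions of scores and errors. For Gaussian predictors and measurement errors, we then determine the minimax risks of component estimation and of prediction with infinitely many components. Upper and lower bounds agree up to constants, uniformly in the number $m\ge2$ of measurements per trajectory. With $n$ subjects and components of smoothness $\beta$, the risk has order $(\log n)^{-\beta}$ for bounded $m$, and a component is estimable at the usual univariate rate if and only if $m\gtrsim n^{2/(2\beta+1)}$. The decay exponent that we require of the components cannot be lowered.

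KEY WORDS: Additive Model, Deconvolution, Functional Regression, Longitudinal Data, Minimax Risk, Phase Transition, Principal Components.

## 1. INTRODUCTION

In the functional additive model (FAM) of Müller and Yao (2008), the mean response is a sum of unknown functions of the functional principal component (FPC) scores of a predictor process. Those authors smoothed responses against estimated scores and proved consistency of the fitted components and predictions. Their theory requires the number of measurements on every trajectory to diverge. Sparse designs, which are typical of longitudinal studies, were examined only empirically.

Later developments include penalized fitting and component selection (Zhu et al., 2014), smooth backfitting with estimated scores (Han et al., 2018; Jeon and Van Bever, 2022), and upper bounds for a diverging number of scores (Wong et al., 2019). These analyses also rely on score errors that vanish. Jiao and McKeague (2026) obtained polynomial rates, with logarithmic factors, for infinitely many components when curves are fully observed and the basis is known. Minimax theory from sparse to dense designs has recently become available for functional linear regression and for FPC analysis (Yan and Yao, 2026a,b). For FAM, we know of neither a consistency theorem for sparse designs nor a minimax theorem for discretely observed curves.

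This paper supplies both. We estimate population averages of nonlinear functions of a score without recovering individual scores. The difficulty is that every measurement mixes infinitely many scores, all of which affect the response.

Several of our tools have precedents. Separating independent factors through derivatives of log characteristic functions is in the tradition of Kotlarski (1967); see Schennach (2004) for regression and Bonhomme and Robin (2010) for finitely many factors. Logarithmic rates under Gaussian errors are due, in regression, to Fan and Truong (1993), and deconvolution with small error variance is discussed by Delaigle (2008). Our statistic for dense designs adapts the Poisson estimator of Monte Carlo simulation (Beskos et al., 2006). The eigenfunction analysis uses the idea of relative perturbation bounds (Jirak and Wahl, 2023), applied to a pooled sieve estimator similar to that of Yan and Yao (2026b).

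Section 2 sets up the model, and Section 3 derives three representations of its components. Estimators follow in Section 4, theorems in Section 5 and remarks in Section 6. Preliminary estimates and assumptions are collected in the Appendix, and lemmas and proofs in the Supplement.

## 2. FUNCTIONAL ADDITIVE MODELS AND SAMPLING SCHEME

Let $X$ be a process on $[0,1]$ with mean $\mu$, covariance $G$, eigenvalues $\lambda_k$, eigenfunctions $\phi_k$ and independent scores $\xi_k=\langle X-\mu,\phi_k\rangle$. For scalar and functional responses the models are
$$F(X)=E(Y|X)=\mu_Y+\sum_k f_k(\xi_k),\tag{1}$$
$$E\{Y(t)|X\}=\mu_Y(t)+\sum_j\sum_k f_{kj}(\xi_k)\psi_j(t).\tag{2}$$
All components have mean zero, and the $\psi_j$ are the eigenfunctions of the response process. For independent subjects $i=1,\dots,n$ we observe the response and
$$U_{ij}=X_i(S_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m.\tag{3}$$
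The observed times $S_{ij}$ are i.i.d. uniform, and the errors are i.i.d. with mean zero and variance $\sigma^2$. Times, errors and pairs $(X_i,Y_i)$ are mutually independent. A functional response is sampled in the same way, through two measurements $U'_{ij}$ at times $S'_{ij}$. We usually drop the index $i$.

Smoothing against predicted scores is inconsistent for fixed $m$. If $X\equiv\xi_1$ and the errors are standard normal, and $F=f_1(\xi_1)=\xi_1^2-1$, then the regression of $Y$ on $E(\xi_1|U_1,\dots,U_m)$ is $f_1+1/(m+1)$.

For $m=1$ no method is consistent. Take $X\equiv\xi_1\sim N(0,\lambda)$, $\varepsilon\sim N(0,2-\lambda)$ and $Y=\xi_1/\lambda+N(0,2-1/\lambda)$. The distribution of the data is the same for all $\lambda\in(1/2,2)$, although $f_1(x)=x/\lambda$.

We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_p=(E|\cdot|^p)^{1/p}$, and $\|\cdot\|_\Phi$ for the $L^2$ norm under the standard normal law $\Phi$. In the Gaussian case put $\eta_k=\xi_k/\sqrt{\lambda_k}$ and
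$$g_k(x)=f_k(\sqrt{\lambda_k}\,x)=\sum_{r\ge1}c_{kr}h_r(x),$$
where the $h_r$ are the orthonormal Hermite polynomials, so that $h_r'=\sqrt r\,h_{r-1}$.

## 3. REPRESENTATIONS OF THE COMPONENT FUNCTIONS

Fix $k$ and let $Z=\{U_m-\mu(S_m)\}\phi_k(S_m)$. Given $X$, $Y$ and the other measurements, $Z$ has mean $\xi_k$.

*Fourier representation.* For $W\in\{1,Y,Z,YZ\}$ let $M_W(u,s)=E(We^{iuU_1}|S_1=s)$, and suppose that $M_1$ has no zeros. Define
$$A_1=\frac{M_Z}{M_1},\quad A_2=\frac{M_{YZ}}{M_1}-\frac{M_YM_Z}{M_1^2},\quad \chi(v)=Ee^{iv\xi_k},\quad \vartheta(v)=E\{f_k(\xi_k)e^{iv\xi_k}\}.$$
In these expectations $Y$ and $Z$ may be replaced by $F$ and $\xi_k$. The pair $\{X(s)+\varepsilon_1-\xi_k\phi_k(s),\,F-f_k(\xi_k)\}$ is independent of $\xi_k$, so its contributions cancel. What remains is $A_1=-i\chi'/\chi$ and $A_2=-i(\vartheta/\chi)'$, evaluated at $u\phi_k(s)$. Hence, if $c=\phi_k(s)\ne0$,
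$$\chi(v)=\exp\Big\{i\int_0^vA_1(w/c,s)\,dw\Big\},\qquad \vartheta(v)=i\chi(v)\int_0^vA_2(w/c,s)\,dw.\tag{4}$$
Thus two measurements identify $f_k$.

*Hermite representation.* Let $X$ and the errors be Gaussian. With an auxiliary standard normal variable $\varepsilon_0$, put
$$T_0=\frac{1}{(m-1)\sqrt{\lambda_k}}\sum_{j<m}\{U_j-\mu(S_j)\}\phi_k(S_j)+\frac{\varepsilon_0}{\sqrt m}.$$
Given the times, $T=T_0/\sqrt v$ is standard normal and has correlation $\rho\in[0,1]$ with $\eta_k$, where
$$v=\frac1m+\frac{\sum_{j,j'<m}\phi_k(S_j)\phi_k(S_{j'})\Gamma_{jj'}}{(m-1)^2\lambda_k},\qquad \rho=\frac{\sum_{j<m}\phi_k^2(S_j)}{(m-1)\sqrt v}.\tag{5}$$
Here $\Gamma_{jj'}=G(S_j,S_{j'})$ for $j\neq j'$, and $\Gamma_{jj}=\mu_2(S_j)-\mu^2(S_j)$ with $\mu_2(s)=E(U_1^2|S_1=s)$.

Let $\Psi_r(z,t,\rho)=zh_{r-1}(t)-\rho h_{r-1}'(t)$. Condition on the times, integrate by parts in $\eta_k$, and use Mehler's formula $E\{h_{r-1}(T)|\eta_k\}=\rho^{r-1}h_{r-1}(\eta_k)$. This gives
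$$E\{Y\Psi_r(Z/\sqrt{\lambda_k},T,\rho)\}=E\{g_k'(\eta_k)h_{r-1}(T)\}=\sqrt r\,c_{kr}E(\rho^{r-1}).\tag{6}$$

*Poisson representation.* Consider any affine functional $\eta(x)=\langle x,u\rangle+c$. Let $\tilde X$ be a pilot estimate of $X$. From further measurements form $V_j=\{U_j-\tilde X(S_j)\}u(S_j)$, $j=1,\dots,N$, where $N$ is an independent Poisson variable with mean $\nu$. For a polynomial $q$, with $\partial$ denoting differentiation, define
$$\Lambda q=\Big[\prod_{j=1}^N(1+\nu^{-1}V_j\partial)\,q\Big]\{\eta(\tilde X)\}.\tag{7}$$
Write $E_*$ for expectation given $(X,Y,\tilde X)$. Then
$$E_*\Lambda q=q\{\eta(X)\},\qquad E_*(\Lambda q)^2=\sum_{l\ge0}\frac{(E_*V_1^2/\nu)^l}{l!}\,[q^{(l)}\{\eta(X)\}]^2.\tag{8}$$
Indeed, $E_*V_1=\eta(X)-\eta(\tilde X)$, so the Poisson generating function yields
$$E_*(\Lambda e^{s\cdot}\,\Lambda e^{t\cdot})=\exp\{(s+t)\eta(X)+stE_*V_1^2/\nu\}.$$
Comparing coefficients of these absolutely convergent power series proves (8).

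## 4. FITTING OF THE MODEL

Split the subjects into three parts of nearly equal size. Part 1 gives estimates $\hat\mu,\hat\mu_2,\hat G,\hat\lambda_k,\hat\phi_k$. Part 2 gives the response average $\bar Y$ and standardized score functionals $\hat\eta_k(\cdot)$; see Appendix A.1. All averages below, denoted by "ave", are over Part 3. Ratios with zero denominator are set to zero.

*Fourier estimator.* Divide $[0,1]$ into $H$ equal bins and select a bin $B$ maximizing $|\int_B\hat\phi_k|$. Estimate $M_W$ by averaging $We^{iuU_1}$ over subjects with $S_1\in B$, using $\hat\mu,\hat\phi_k$ in $Z$. Insert these averages and $c=H\int_B\hat\phi_k$ into (4), and set
$$\hat f_k(x)=\operatorname{Re}\frac{\int(1-h|v|)_+e^{-ivx}\hat\vartheta(v)\,dv}{\int(1-h|v|)_+e^{-ivx}\hat\chi(v)\,dv},\qquad \hat E(Y|X)=\bar Y+\sum_{k\le K}\hat f_k(\hat\xi_k).\tag{9}$$
Here $X$ is a new, fully observed curve and $\hat\xi_k=\langle X-\hat\mu,\hat\phi_k\rangle$. For functional responses, replacing $Y$ by $\{U_1'-\hat\mu_Y(S_1')\}\hat\psi_j(S_1')$ gives $\hat f_{kj}$. The prediction is then the plug-in version of (2) with $j,k\le K$.

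*Series estimator.* Suppose that $\lambda_k\asymp k^{-a}$ and that $g_k$ has Hölder norm of order $\beta$ at most $Lk^{-b}$. Put
$$n_k=nk^{-2b},\qquad \tau_k=1+k^a/m,\qquad K=\lfloor\min\{n^{1/(2b)},\,m^{1/a}(\log n)^\beta\}\rfloor.$$
Choose a small constant $c_1>0$ and then a large constant $C_0$, both depending only on the model class. Let $d_k$ be the largest integer $d\ge0$ with
$$d^{2\beta+1}\tau_k^{C_0d^2}\le n_k.\tag{10}$$
We estimate $c_{kr}$ for $k\le K$ and $r\le d_k^2$ in one of two ways.

If $m\le\exp(\sqrt{\log n})$, compute plug-in versions of $Z/\sqrt{\lambda_k}$, $T$ and $\rho$, restricting $\hat v$ to $[1/m,\infty)$ and $\hat\rho$ to $[0,1]$. Clip the first at $\pm n^{c_1/4}$ and the second at $\pm\sqrt{c_1\log n}$. With $\hat\Psi_r$ the resulting value of $\Psi_r$, set
$$\hat c_{kr}=\operatorname{ave}(Y\hat\Psi_r)/\{\sqrt r\operatorname{ave}(\hat\rho^{r-1})\}.\tag{11}$$

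If $m>\exp(\sqrt{\log n})$, let $\tilde X$ be the regressogram of a subject's first $\lfloor m/2\rfloor$ measurements on $\lceil\sqrt m\rceil$ equal bins. Use (7) with $\eta=\hat\eta_k$ and $\nu=m/8$, putting $\Lambda=0$ if $N>m/2$. With $\bar Y$ clipped to $[-L,L]$, set
$$\hat c_{kr}=\operatorname{ave}\{(Y-\bar Y)\Lambda h_r\}.\tag{12}$$

A final projection reduces the $d_k^2$ coefficients to $O(d_k)$ degrees of freedom. Divide each interval $\pm[j-1,j]$, $1\le j\le d$, into $\lceil d/j^2\rceil$ equal pieces. Take the piecewise polynomials of degree at most $\beta$ that vanish outside $[-d,d]$, and subtract their $\Phi$-means. This gives a space $\mathcal V_d$ of dimension $O(d)$.

To obtain $\hat g_k$, project $\sum_{r\le d_k^2}\hat c_{kr}h_r$ onto $\mathcal V_{d_k}$ in $L^2(\Phi)$, clip to $[-L,L]$, and subtract the $\Phi$-mean. The predictor is
$$\hat F(X)=\bar Y+\sum_{k\le K}\hat g_k\{\hat\eta_k(X)\},\tag{13}$$
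clipped at $\pm L(1+\sum_kk^{-b})$.

## 5. THEORETICAL RESULTS

Signs are aligned so that $\langle\hat\phi_k,\phi_k\rangle\ge0$, and likewise for $\hat\psi_j$. The distribution of the predictions is unaffected by this convention. Our first result gives the conclusions of Theorems 1 and 2 of Müller and Yao (2008) under the sparsest design for which they are possible.

**Theorem 1** *Let $m=2$ and assume (A1)–(A3). There are sequences $H\to\infty$, $h\to0$ and $K\to\infty$ such that the estimates (9) satisfy*
$$\hat f_k(x)-f_k(x)\xrightarrow{p}0,\qquad \hat E(Y|X)-E(Y|X)\xrightarrow{p}0.$$
*The first statement holds for all $k$ and all $x$ at which $f_k$ and the score density $p_k$ are continuous and $p_k(x)>0$. Under the additional assumption (B1), the same holds for $\hat f_{kj}(x)$, and for $\hat E\{Y(t)|X\}$ at every $t$.*

Rates are stated for the class $\mathcal P$ given by (G1)–(G4), in which $\mu$, $G$ and $\sigma^2$ are unknown. They hold for all sufficiently large $n$, uniformly in $m\ge2$, with constants depending only on $\mathcal P$ unless noted. Infima are over all estimators. Define $m_k=1+mk^{-a}$, $\ell_k=\log(e+n_km_k^{-\beta-1/2})$ and
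$$e_k=k^{-2b}\big\{(1+n_k)^{-2\beta/(2\beta+1)}+(m_k\ell_k)^{-\beta}\big\}.$$

**Theorem 2** *For each fixed $k$, with constants that may depend on $k$,*
$$\inf_{\tilde g_k}\sup_{\mathcal P}E\|\tilde g_k-g_k\|_\Phi^2\asymp n^{-2\beta/(2\beta+1)}+\{m\log(e+nm^{-\beta-1/2})\}^{-\beta},$$
*and $\hat g_k$ attains this rate.*

The univariate rate is therefore attainable exactly when $m\gtrsim n^{2/(2\beta+1)}$. For $\beta=2$ the risk is $O(n^{-4/5}+m^{-2})$. In comparison, the square of the pointwise bound (41) of Müller and Yao (2008) is at best of order $n^{-1/3}+m^{-2/3}$ under their bandwidth condition (A1.2).

**Theorem 3** *The minimax prediction risk satisfies*
$$\inf_{\tilde F}\sup_{\mathcal P}E\{\tilde F(X)-F(X)\}^2\asymp\sum_{k\ge1}e_k,$$
*and $\hat F$ attains this rate. If $2b\notin\{2\beta+1,\,a\beta+1\}$, the sum has order*
$$n^{-\frac{2\beta}{2\beta+1}}+n^{-\frac{2b-1}{2b}}+\frac{m^{-\beta}}{\{\log(e+nm^{-\beta-1/2})\}^{\beta}}+\frac{m^{-(2b-1)/a}}{\{\log(e+nm^{-2b/a})\}^{\beta}}.\tag{14}$$

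The first two terms are the costs of smoothing the leading components and of truncating the series. The last two are the corresponding costs of discrete sampling. For bounded $m$ the risk has order $(\log n)^{-\beta}$.

The lower bounds in Theorems 2 and 3 hold even if $\mu$, $G$ and $\sigma^2$ are known. Estimating the eigenfunctions thus costs nothing in rate when $b>1$, as (G4) requires. This threshold cannot be lowered.

**Theorem 4** *Replace (G4) by $1/2<b<1$. Even if the curves $X_i$ are fully observed, the minimax prediction risk is at least of order $n^{-(2b-1)/(b+1)}$.*

This bound exceeds by a power of $n$ the order $n^{-(2b-1)/(2b)}$ that (14) would give as $m\to\infty$.

## 6. CONCLUDING REMARKS

Dense sampling is not needed to estimate a functional additive model, but the price of sparse sampling is a logarithmic rate.

Some limitations remain. We assume uniform random measurement times. Theorem 1 needs the deconvolution condition (A3), and its tuning sequences depend on the underlying distribution. The series estimator uses the class parameters, and we have not studied its numerical performance. The lower bounds in Theorems 2 and 3 use binary responses, which (1) allows; narrower response models are not treated. For $b\le1$ we have no matching upper bound.

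## APPENDIX

### A.1 Estimation Procedures

Let $P$ be the orthogonal projection onto piecewise polynomials of degree below $\alpha$ on $J$ equal bins. Its rank is $\alpha J$, functions $u$ in its range satisfy $\sup|u|\lesssim\sqrt J\|u\|$, and $\|\phi-P\phi\|\lesssim J^{-\alpha}\|\phi^{(\alpha)}\|$.

For Theorem 1 take $\alpha=1$, $J\to\infty$ and $J^2/n\to0$. For Theorems 2 and 3 take $J=\lfloor n^{1/2-\epsilon_0}\rfloor$, with $\epsilon_0>0$ so small that
$$\alpha\{1/2-\epsilon_0-1/(2b)\}>1/2+a/(2b).\tag{15}$$
This is possible by (G4).

Let $I_i(u)$ and $I_i'(u)$ be the averages of $U_{ij}u(S_{ij})$ over $j\le m/2$ and over $j>m/2$. Arrange the subjects of Part 1 in disjoint pairs $(i,i')$. For $u,w$ in the range of $P$, let $\langle\hat Gu,w\rangle$ be the average over pairs of
$$\tfrac12\{I_i(u)-I_{i'}(u)\}\{I_i'(w)-I'_{i'}(w)\},$$
symmetrized in $u$ and $w$, and put $\hat G=P\hat GP$. Its eigenpairs on the range of $P$, in decreasing order, are $(\hat\lambda_k,\hat\phi_k)$. Define $\hat\mu$ in the range of $P$ by letting $\langle\hat\mu,u\rangle$ be the average of $I_i(u)$. Define $\hat\mu_2$ likewise from the $U_{ij}^2$.

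With $\hat\mu^*,\hat G^*$ computed from Part 2, set
$$\hat s_k^2=\max\{\langle\hat G^*\hat\phi_k,\hat\phi_k\rangle,n^{-a}\},\qquad \hat\eta_k(x)=\langle x-\hat\mu^*,\hat\phi_k\rangle/\hat s_k.$$
Response processes are treated in the same way as predictor processes.

### A.2 Assumptions

Theorem 1 uses the following conditions. If a covariance has finite rank, the corresponding sums stop at that rank.

(A1) $X$ is mean square continuous, $\sup_sEX^4(s)<\infty$, $\sigma^2<\infty$, and a scalar response has $EY^2<\infty$.

(A2) The positive eigenvalues are simple, and the scores are independent with densities $p_k$.

(A3) The characteristic functions of $\varepsilon$ and of each $X(s)$ have no real zeros.

(B1) The response process and its errors satisfy the analogue of (A1), and its positive eigenvalues are simple.

Condition (A3) holds whenever scores and errors are infinitely divisible, for example normal or centered gamma.

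For the class $\mathcal P$, fix $a>1$, $\beta\ge2$, an integer $\alpha\ge1$ and a sufficiently large $L$. Put $\gamma=\min(a-1,1)$.

(G1) $X$ and the errors are Gaussian, $\sigma^2\le L$, $EX^2(s)\le L$ and $E\{X(s)-X(t)\}^2\le L|s-t|^\gamma$.

(G2) $\lambda_k\le Lk^{-a}$ and $\lambda_k-\lambda_{k+1}\ge k^{-a-1}/L$. The $\phi_k$ form a basis, with $\|\phi_k^{(\alpha)}\|\le Lk^\alpha$.

(G3) Model (1) holds with $|\mu_Y|\le L$, $\operatorname{var}(Y|X)\le L$ and $\|g_k\|_{C^\beta(\mathbb R)}\le Lk^{-b}$, where the Hölder norm includes the supremum norm.

(G4) $b>1$ and $\alpha>(a+b)/(b-1)$.

Brownian motion, for instance, satisfies the conditions on $X$ with $a=2$ and any $\alpha$.

## References

Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006), "Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes," *Journal of the Royal Statistical Society, Series B*, 68, 333–382.

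Bonhomme, S., and Robin, J.-M. (2010), "Generalized non-parametric deconvolution with an application to earnings dynamics," *Review of Economic Studies*, 77, 491–533.

Delaigle, A. (2008), "An alternative view of the deconvolution problem," *Statistica Sinica*, 18, 1025–1045.

Fan, J., and Truong, Y. K. (1993), "Nonparametric regression with errors in variables," *The Annals of Statistics*, 21, 1900–1925.

Guo, Z., and Zhang, C.-H. (2022), "Extreme eigenvalues of nonlinear correlation matrices with applications to additive models," *Stochastic Processes and their Applications*, 150, 1037–1058.

Han, K., Müller, H. G., and Park, B. U. (2018), "Smooth backfitting for additive modeling with small errors-in-variables, with an application to additive functional regression for multiple predictor functions," *Bernoulli*, 24, 1233–1265.

Indritz, J. (1961), "An inequality for Hermite polynomials," *Proceedings of the American Mathematical Society*, 12, 981–983.

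Jeon, J. M., and Van Bever, G. (2022), "Additive regression with general imperfect variables," arXiv:2212.05745.

Jiao, S., and McKeague, I. W. (2026), "Neural network-based nonparametric functional regression under anchored tensor representation," arXiv:2612.04210.

Jirak, M., and Wahl, M. (2023), "Relative perturbation bounds with applications to empirical covariance operators," *Advances in Mathematics*, 412, 108808.

Kotlarski, I. (1967), "On characterizing the gamma and the normal distribution," *Pacific Journal of Mathematics*, 20, 69–76.

Müller, H. G., and Yao, F. (2008), "Functional additive models," *Journal of the American Statistical Association*, 103, 1534–1544.

Pajor, A. (1998), "Metric entropy of the Grassmann manifold," in *Convex Geometric Analysis*, MSRI Publications 34, 181–188.

Schennach, S. M. (2004), "Nonparametric regression in the presence of measurement error," *Econometric Theory*, 20, 1046–1093.

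Wong, R. K. W., Li, Y., and Zhu, Z. (2019), "Partially linear functional additive models for multivariate functional data," *Journal of the American Statistical Association*, 114, 406–418.

Yan, S., and Yao, F. (2026a), "Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality," arXiv:2608.25468.

Yan, S., and Yao, F. (2026b), "Functional principal component analysis: minimax optimality from sparse to dense designs and beyond," arXiv:2611.24228.

Zhu, H., Yao, F., and Zhang, H. H. (2014), "Structured functional additive regression in reproducing kernel Hilbert spaces," *Journal of the Royal Statistical Society, Series B*, 76, 581–603.

# Supplement

## 1. NOTATIONS AND AUXILIARY RESULTS

Except in Lemma 1(a) and the proofs of Theorems 1 and 4, we work in $\mathcal P$. Let
$$\epsilon=\min(1,b-1)/(10b\beta),\qquad \delta=n^{-1/2+\epsilon},\qquad t^2(u)=\langle Gu,u\rangle+\|u\|^2/m.$$
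Since $K\le n^{1/(2b)}$ and $d_k^2\le n^{2/5}$,
$$K\delta\to0,\quad d_k^2\delta\le1,\quad \delta^2\le n^{-\frac{2\beta}{2\beta+1}},\quad \delta^2(\log n)^2(1+K^{3-2b})\lesssim n^{-\frac{2b-1}{2b}}.\tag{16}$$
Also $\tau_k\le1+(\log n)^{a\beta}$ for $k\le K$. Summing the gaps in (G2) gives
$$\lambda_k\asymp k^{-a},\qquad \lambda_{k\wedge l}/|\lambda_k-\lambda_l|\lesssim(k\vee l)/|k-l|.\tag{17}$$

**Lemma 1** *(a) Under (A1), $E\hat\mu=P\mu$ and $E\hat G=PGP$. The variances of $\hat\mu(s)$ and of the kernel $\hat G(s,s')$ are $O(J^2/n)$, uniformly in $s,s'$.*

*(b) For fixed $p\ge2$ and $u,w$ in the range of $P$,*
$$\|\langle\hat\mu-\mu,u\rangle\|_p\lesssim n^{-1/2}t(u),\qquad\|\langle(\hat G-G)u,w\rangle\|_p\lesssim n^{-1/2}t(u)t(w).$$

Given Parts 1 and 2, write $\hat\eta_k=\hat\eta_k(X)=\theta_{k0}+\sum_{l\ge1}\theta_{kl}\eta_l$ for an independent curve $X$.

**Lemma 2** *There is an event $\Omega$, determined by Parts 1 and 2, with $\Pr(\Omega^c)\lesssim1/n$, on which for all $k,K'\le K$*
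$$\hat s_k^2\asymp\lambda_k,\qquad|\theta_{k0}|+\Big|\sum_{l\ge1}\theta_{kl}^2-1\Big|\lesssim\delta,\qquad\big\|(\theta_{kl}-1_{\{k=l\}})_{k\le K',\,l\ge1}\big\|\lesssim K'\delta.$$
*Moreover, $E\{1_\Omega(\sum_{l\ge1,\,l\ne k}l^{-b}|\theta_{kl}|)^2\}\lesssim\tau_k^2/n$.*

The next lemma collects facts about Gaussian variables. Part (b) is known: it consists of Gebelein's inequality and a bound of Guo and Zhang (2022).

**Lemma 3** *(a) Let $\zeta$ be normal with mean $O(\delta)$ and variance $1+O(\delta)$. Then $|Eu(\zeta)-\int u\,d\Phi|\lesssim\delta\|u\|_\Phi$. If $|u|\le3L$, then $Eu^2(\zeta)\lesssim\|u\|_\Phi^2+n^{-2}$. If $q$ is a polynomial of degree $R\le1/\delta$, then $Eq^2(\zeta)\lesssim\|q\|_\Phi^2$.*

*(b) If $(\zeta_k)$ is Gaussian with correlation matrix $\Sigma$, then $|\operatorname{corr}\{u_1(\zeta_1),u_2(\zeta_2)\}|\le|\Sigma_{12}|$ and $\operatorname{var}\sum_ku_k(\zeta_k)\le\|\Sigma\|\sum_k\operatorname{var}u_k(\zeta_k)$.*

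*(c) For $d\ge1$, the $L^2(\Phi)$ distances of $g_k$ from $\mathcal V_d$ and from the span of $h_1,\dots,h_{d^2}$ are $O(k^{-b}d^{-\beta})$.*

**Lemma 4** *Uniformly in $k\le K$,*
$$E\|\hat g_k-g_k\|_\Phi^2\lesssim k^{-2b}(d_k+1)^{-2\beta}+k^{2-2b}\delta^2.$$

## 2. PROOFS

*Proof of Lemma 1.* Given the curves, $I_i(u)$ and $I_i'(w)$ are independent with means $\langle X_i,u\rangle$ and $\langle X_i,w\rangle$. This gives the expectations. The conditional second moment of $I_i(u)-I_{i'}(u)$ is at most
$$\langle X_i-X_{i'},u\rangle^2+\frac Cm\int(X_i^2+X_{i'}^2+\sigma^2)u^2.$$
The $\|\cdot\|_2$ norm of this variable is $O(\|u\|^2)$ under (A1), and $O\{t^2(u)\}$ in $\mathcal P$. So each product defining $\hat G$ has $\|\cdot\|_2$ norm $O(\|u\|\|w\|)$, respectively $O\{t(u)t(w)\}$. Point evaluation on the range of $P$ has norm $O(\sqrt J)$, which gives (a).

The Marcinkiewicz–Zygmund inequality gives $\|I_i(u)-\langle X_i,u\rangle\|_{2p}\lesssim m^{-1/2}\sup|u|\lesssim\sqrt J\,t(u)$. Each product therefore has $\|\cdot\|_p$ norm $O\{Jt(u)t(w)\}$. By Rosenthal's inequality, the centered average has norm at most $C(n^{-1/2}+Jn^{-1+1/p})t(u)t(w)$. This proves (b) for $p\ge1/\epsilon_0$, hence for all $p$. The argument for $\hat\mu$ is the same with a single factor. $\square$

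*Proof of Lemma 2.* Let $Q=I-P$, $\Delta=\hat G-PGP$, $\Delta'=PGP-G$ and $\mathcal E=\Delta+\Delta'$. Put $M=\lceil n^{1/(2b)}\log n\rceil$ and $\omega=(M/J)^\alpha$. Then $\|Q\phi_l\|\lesssim\omega$ for $l\le M$. Uniformly in $k\le K$, we have $\lambda_M/\lambda_k\to0$ and, by (15), $\omega\lesssim n^{-1/2}\lambda_k$.

*Step 1: size of the perturbation.* Let $\Pi$ project onto $\phi_1,\dots,\phi_M$, and put $G_1=G\Pi$ and $G_2=G-G_1$. Then $\|QG_1\|\le\sum_{l\le M}\lambda_l\|Q\phi_l\|\lesssim\omega$. Also $(PG_2P-G_2)\Pi=-PG_2Q\Pi$ has norm $O(\lambda_M\sqrt M\omega)$. Hence
$$\|\Delta'\Pi\|\lesssim\omega,\qquad\|\Delta'\|\lesssim\lambda_M+\omega.\tag{18}$$

Fix $k\le K$ and let $\gamma_k=\min_{l\ne k}|\lambda_k-\lambda_l|$. Let $W$ be diagonal in the basis $(\phi_l)$, with entries $W_k=\gamma_k^{-1/2}$ and $W_l=|\lambda_k-\lambda_l|^{-1/2}$ for $l\neq k$.

By (18), $t_l=t(P\phi_l)$ satisfies $t_l^2\lesssim\tau_k\lambda_{k\wedge l}$. The operator $(I-\Pi)PGP(I-\Pi)$ has rank $O(J)$ and norm $O(\lambda_k)$, so $\sum_{l>M}t_l^2\lesssim J\tau_k\lambda_k$. With (17) and $M\log M\lesssim J$, this gives $\sum_lW_l^2t_l^2\lesssim\tau_kJ$. Lemma 1(b), applied entrywise, and Minkowski's inequality now yield
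$$\big\|\,\|W\Delta W\|_{HS}\big\|_p\lesssim\tau_kJ/\sqrt n,\qquad\big\|\,\|W\Delta\phi_l\|\,\big\|_p\lesssim\tau_k(J\lambda_{k\wedge l}/n)^{1/2}.\tag{19}$$
By (18),
$$\|W\Delta'W\|\lesssim k^{a+1}\omega+\lambda_M/\lambda_k\to0,\qquad\|W\Delta'\phi_k\|\lesssim(k\lambda_k/n)^{1/2}.\tag{20}$$
Markov's inequality with large $p$ shows that the event $\Omega_1$ on which $\|W\mathcal EW\|\le1/4$ for all $k\le K$ has probability $1-O(1/n)$. In Steps 2 and 3, all variables are restricted to $\Omega_1$.

*Step 2: the eigenvector.* We have $G-W^{-2}/4\le\hat G\le G+W^{-2}/4$, so the min–max principle gives $|\hat\lambda_k-\lambda_k|\le\gamma_k/4$. Put $x_l=\langle\hat\phi_k,\phi_l\rangle$ and $y=W^{-1}(\hat\phi_k-x_k\phi_k)$. From $(\hat\lambda_k-\lambda_l)x_l=\langle\mathcal E\hat\phi_k,\phi_l\rangle$,
$$\|y\|\le\tfrac43(\|W\mathcal E\phi_k\|+\|y\|/4),\quad\text{so that}\quad\|y\|\le2\|W\mathcal E\phi_k\|\le\sqrt{\gamma_k}/2.$$
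In particular $\|Wy\|\le1/2$, and $x_k^2\ge3/4$. Further,
$$|\langle\Delta\hat\phi_k,\phi_l\rangle|\le|\langle\Delta\phi_k,\phi_l\rangle|+\|W\Delta\phi_l\|\,\|y\|.$$
Use Lemma 1(b), (19), (20), Hölder's inequality and $\tau_kJ/\sqrt n\to0$ to obtain, for all $l$,
$$\|\langle\Delta\hat\phi_k,\phi_l\rangle\|_p\lesssim\tau_k(\lambda_k\lambda_{k\wedge l}/n)^{1/2}.\tag{21}$$

*Step 3: its coordinates.* Since $P\hat\phi_k=\hat\phi_k$,
$$(\hat\lambda_k-\lambda_l)x_l=\langle\Delta\hat\phi_k,\phi_l\rangle-\langle QG\hat\phi_k,\phi_l\rangle.\tag{22}$$
Put $z_{kl}=(\lambda_l/\lambda_k)^{1/2}x_l$ for $l\ne k$, $z_{kk}=0$, and $z_k^*=(\sum_{l>M}z_{kl}^2)^{1/2}$. For $l\le M$ the last term of (22) is $O(\omega)$. Thus, for $l\le M$ and $l\ne k$, (17) and (21) give
$$\|z_{kl}\|_p\lesssim\tau_k\kappa_{kl}/\sqrt n,\qquad\kappa_{kl}=\min\{1,(k/l)^{a/2}\}\frac{k\vee l}{|k-l|}.\tag{23}$$
For $l>M$ use $|\hat\lambda_k-\lambda_l|\ge\lambda_k/2$ and $\|QG\hat\phi_k\|\lesssim\omega+(\lambda_M\lambda_k)^{1/2}z_k^*$. Then (22) implies
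$$z_k^*\lesssim\lambda_k^{-3/2}\Big\{\Big(\sum_{l>M}\lambda_l\langle\Delta\hat\phi_k,\phi_l\rangle^2\Big)^{1/2}+\sqrt{\lambda_M}\,\omega\Big\}+\frac{\lambda_M}{\lambda_k}z_k^*.$$
Absorbing the last term and applying (21),
$$\|z_k^*\|_p\lesssim\tau_k(M^{1-a}k^a/n)^{1/2}\le\tau_k(k/n)^{1/2}.\tag{24}$$
Because $b>1$, we have $\sum_{l\neq k}l^{-b}\kappa_{kl}\lesssim1+k^{1-b}\log(2k)\lesssim1$ and $M^{1/2-b}k^{1/2}\le1$. Therefore
$$\Big\|\sum_ll^{-b}|z_{kl}|\Big\|_2\lesssim\tau_k/\sqrt n.\tag{25}$$

With probability $1-O(1/n)$, all variables in (23) and (24) are at most $n^{\epsilon/2}$ times their stated bounds. On this event the matrix $(|z_{kl}|)_{k\le K',\,l\ge1}$ has norm $O(K'\delta)$. To see this, note that on the columns $l\le2K'$ the row and column sums of $\kappa$ are $O\{K'\log(2K')\}$. On the remaining columns, use the Hilbert–Schmidt norm and $\sum_{k\le K'}(k+\sum_{l>2K'}\kappa_{kl}^2)\lesssim K'^2$.

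*Step 4: standardization.* It follows that $\langle G\hat\phi_k,\hat\phi_k\rangle=\lambda_k(x_k^2+\sum_lz_{kl}^2)\asymp\lambda_k$, so $t^2(\hat\phi_k)\lesssim\tau_k\lambda_k$. Lemma 1(b) for Part 2, conditionally on Part 1, gives the first two claims outside a further event of probability $O(1/n)$. This defines $\Omega$. On it, $|\theta_{kl}|\lesssim|z_{kl}|$ for $l\ne k$, and
$$|\theta_{kk}-1|\le|\theta_{kk}^2-1|\lesssim\delta+k^2\delta^2\lesssim k\delta.$$
The matrix bound of Step 3 and (25) give the remaining claims. $\square$

*Proof of Lemma 3.* (a) The density ratio of $\zeta$ to $\Phi$ is within $O(\delta)$ of one in $L^2(\Phi)$. It is bounded on $|x|\le\delta^{-1/2}$, and $\Pr(|\zeta|>\delta^{-1/2})\lesssim n^{-2}$. This proves the first two claims. On polynomials of degree at most $R$, we have $\|\partial\|\le\sqrt R$ and $\|x\partial\|\le2R$, since $xh_r'=rh_r+\sqrt{r(r-1)}h_{r-2}$. Hence $q(c+e^sx)=(e^{sx\partial}e^{c\partial}q)(x)$ has norm at most $\exp(2R|s|+\sqrt R|c|)\|q\|_\Phi$.

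(b) Expand in Hermite polynomials of the standardized variables. Different degrees are uncorrelated, and degree $r\ge1$ has covariance matrix $(\Sigma_{kl}^r)$. Its norm is at most $\|\Sigma\|$ by Schur's inequality for entrywise products.

(c) By scaling, let $\|g\|_{C^\beta}\le1$. Taylor approximation bounds the squared distance from $\mathcal V_d$ by
$$C\sum_{j\le d}(j^2/d)^{2\beta}e^{-(j-1)^2/2}+Ce^{-d^2/2}\lesssim d^{-2\beta}.$$
Next, convolve $g$ with a smooth, compactly supported kernel of order above $\beta$ and bandwidth $1/d$. The result $\bar g$ satisfies $\sup|g-\bar g|\lesssim d^{-\beta}$ and $\sup|\bar g^{(l)}|\lesssim d^{l-\beta}$ for $l=\lfloor\beta\rfloor+1$. For $d^2\ge l$, its Hermite tail beyond degree $d^2$ has norm $O(d^{-l}\|\bar g^{(l)}\|_\Phi)=O(d^{-\beta})$. Smaller $d$ are covered by the constant. $\square$

*Proof of Lemma 4.* If $d_k=0$, then $\hat g_k=0$ and the claim is immediate. Let $d=d_k\ge1$ and $R=d^2$. By (10), $1/n\le k^{-2b}d^{-2\beta}$. The loss is bounded, so events of probability $O(1/n)$ may be ignored. Clipping and centering do not increase the error. By Lemma 3(c), it remains to control the projection of $\sum_{r\le R}(\hat c_{kr}-c_{kr})h_r$ onto $\mathcal V_d$.

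*Case $m>\exp(\sqrt{\log n})$.* Condition on Parts 1 and 2, within $\Omega$. Except with probability $O(\sqrt m\,e^{-c\sqrt m})$, every pilot bin contains at least $c\sqrt m$ points. Given such times, $X(s)-\tilde X(s)$ is Gaussian with second moment at most $v_m=Cm^{-\gamma/2}$. Thus $E\exp[\{X(s)-\tilde X(s)\}^2/(4v_m)]\le3$. Jensen's inequality for the density $\hat\phi_k^2$, followed by Markov's inequality, shows that
$$\mathcal G=\Big\{\int(X-\tilde X)^2\hat\phi_k^2\le1\Big\}$$
fails with probability $O(n^{-2})$. Also $\Pr(N>m/2)\le(e/4)^{m/2}=O(n^{-2})$. We may therefore replace each $\Lambda$ in (12) by $1_{\mathcal G}\Lambda$, computed from an unlimited supply of measurements.

Let $q$ lie in the span of $h_1,\dots,h_R$, with $\|q\|_\Phi\le1$. On $\mathcal G$ we have $E_*V_1^2/\nu\le Ck^a/m$. Since $E\{(Y-\bar Y)^2|X\}$ is bounded, (8) and Lemma 3(a) give
$$E\{(Y-\bar Y)1_{\mathcal G}\Lambda q\}^2\lesssim\sum_l\frac{(Ck^a/m)^l}{l!}\|q^{(l)}\|_\Phi^2\le(1+Ck^a/m)^R\le\tau_k^{CR}.\tag{26}$$
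By (8), the mean of this statistic is $E\{(F-\bar Y)q(\hat\eta_k)\}+O(1/n)$. Decompose
$$F-\bar Y=g_k(\hat\eta_k)+\{g_k(\eta_k)-g_k(\hat\eta_k)\}+\sum_{l\ne k}g_l(\eta_l)+(\mu_Y-\bar Y).$$
For the first term apply Lemma 3(a) to $g_kq$. For the second use $\|\hat\eta_k-\eta_k\|_2\lesssim k\delta$, and for the third use Lemma 3(b). The bias relative to $\int g_kq\,d\Phi$ is then at most
$$C\Big(k^{1-b}\delta+\sum_{l\ne k}l^{-b}|\theta_{kl}|+|\bar Y-\mu_Y|+1/n\Big).$$
This bound is uniform in $q$, so it bounds the norm of the entire bias vector.

For the variance, apply (26) to the Hermite truncations of an orthonormal basis of $\mathcal V_d$. Taking expectations and using Lemma 2, the projected error has mean square
$$O(d\tau_k^{CR}/n+\tau_k^2/n+k^{2-2b}\delta^2).$$
For $C_0\ge\max(C,2)$, (10) gives the claim.

*Case $m\le\exp(\sqrt{\log n})$.* Now $m$, $K$, $1/\lambda_k$ and $1/\gamma_k$ are $n^{o(1)}$. So is $R$, because $\tau_k^{C_0R}\le n$.

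By (G1), the functions $\mu,\mu_2,G$ are Hölder of order $\gamma/2$. By Lemma 1(a), whose bound for $\hat\mu$ applies equally to $\hat\mu_2$, their estimates have pointwise mean squared errors $O(J^2/n+J^{-\gamma})$. The inequalities of Weyl and of Davis and Kahan give
$$|\hat\lambda_k-\lambda_k|\le\|\hat G-G\|,\qquad\|\hat\phi_k-\phi_k\|\lesssim\|\hat G-G\|/\gamma_k\tag{27}$$
when $\|\hat G-G\|\le\gamma_k/4$. Apply Markov's inequality at the independent times of a subject in Part 3. Use also $\phi_k^2\le L/\lambda_k$, $v\wedge\hat v\ge1/m$ and the Gaussian tails of the $U_j$. For sufficiently small $c_1\le1/2$, the plug-in versions of $Z/\sqrt{\lambda_k},T,\rho$ are then within $n^{-c_1}$ of their true values with probability $1-O(n^{-c_1})$.

We have $|h_r(x)|\le e^{x^2/4}$ for all $r$ and $x$ (Indritz, 1961). The clipped function $\Psi_r$ thus has supremum and Lipschitz constant at most $n^{c_1/2+o(1)}$. Since $E(Y^2|X)$ is bounded, plug-in and sampling errors in the numerator of (11) have absolute mean at most $n^{-c_1/2+o(1)}$.

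At the true arguments, clipping changes $\Psi_r$ by at most $2(|Z|/\sqrt{\lambda_k}+\sqrt r)e^{T^2/4}$, and only on an event of probability $O(n^{-c_1/2})$. Hölder's inequality with exponents $6,3/2,6$ bounds the resulting bias by $n^{-c_1/12+o(1)}$. The denominator of (11) has mean absolute error at most $n^{-c_1+o(1)}$.

It remains to bound its target from below. By (5), $E(\rho\sqrt v)=1$. Also $Ev=ET_0^2\le1+Ck^a/m$, as is seen by conditioning on $X$. The Cauchy–Schwarz and Jensen inequalities give
$$E\rho\ge E\rho^2\ge1/Ev,\qquad E\rho^{r-1}\ge\tau_k^{-CR}\ge n^{-C/C_0}.$$
Choose $C_0$ so that $C/C_0<c_1/24$. By (6) and Markov's inequality, there is $c>0$ such that $\max_{r\le R}|\hat c_{kr}-c_{kr}|\le n^{-c}$ with probability $1-O(n^{-c})$. This suffices, because the loss is bounded and $k^{-2b}d^{-2\beta}=n^{-o(1)}$. $\square$

*Proof of Theorem 1.* By Lemma 1(a), continuity of $\mu$ and $G$, and (27), $\hat\mu$ and $\hat\phi_k$ are consistent in $L^2$. Given Part 1, it follows that $E\{(1+|Y|)|\hat Z-Z|\}\xrightarrow{p}0$. For fixed $H$, the uniform law of large numbers shows that the estimates of $M_W$ converge to its bin averages, uniformly for $u$ in compact sets.

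On compact sets the $M_W$ are uniformly continuous, and $|M_1|$ is bounded below by (A3). Since $\phi_k$ is continuous with $\max|\phi_k|\ge1$, for large $H$ the selected bin has $|H\int_B\hat\phi_k|\ge1/2$ with probability tending to one. By (4), $\hat\chi$ and $\hat\vartheta$ are therefore locally uniformly consistent, as first $n\to\infty$ and then $H\to\infty$.

For fixed $h$, in the same iterated limit, $\hat f_k$ converges locally uniformly to
$$f_{k,h}=\{(f_kp_k)*\mathcal F_h\}/(p_k*\mathcal F_h),$$
where $\mathcal F_h$ is the Fejér kernel. The denominator is positive and $f_{k,h}$ is continuous, so also $\hat f_k(\hat\xi_k)-f_{k,h}(\xi_k)\xrightarrow{p}0$. By the Fejér–Lebesgue theorem, $f_{k,h}\to f_k$ as $h\to0$, both at the points specified in the theorem and almost surely at $\xi_k$.

For each integer $i$, choose $h_i\le1/i$, then $H_i\ge i$, then $N_i>N_{i-1}$, such that for $n\ge N_i$
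$$\sum_{k\le i}\Big\{\sup_{|x|\le i}|\hat f_k(x)-f_{k,h_i}(x)|+|\hat f_k(\hat\xi_k)-f_k(\xi_k)|\Big\}\le1/i$$
with probability at least $1-1/i$. Use $(K,h,H)=(i,h_i,H_i)$ for $N_i\le n<N_{i+1}$. The series (1) converges in mean square, so both scalar claims follow.

For functional responses, $\{U_1'-\mu_Y(S_1')\}\psi_j(S_1')$ is a square integrable scalar response with regression function $\sum_kf_{kj}(\xi_k)$. Given Part 1, its plug-in version converges to it in mean square, so the argument above applies.

Lemma 1(a) and the eigenequation for $\hat\psi_j$ show that $\hat\mu_Y(t)$ and $\hat\psi_j(t)$ are consistent, with probability bounds uniform in $t$. In the diagonal choice, include these errors and all $j,k\le i$, with weights $\sup|\psi_j|$. Finally, the partial sum of the double series in (2) over $j,k\le i$ is
$$E\Big\{\sum_{j\le i}\langle Y-\mu_Y,\psi_j\rangle\psi_j(t)\,\Big|\,\xi_1,\dots,\xi_i\Big\}.$$
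It converges in mean square to $E\{Y(t)|X\}-\mu_Y(t)$, by Mercer's theorem and martingale convergence. $\square$

*Proof of Theorems 2 and 3: upper bounds.* Put $\varpi_k=\log(e+k^a/m)$, so that $\log\tau_k\lesssim\varpi_k/m_k$. Let $D=d_k+1$ and $x=D^2\varpi_k/m_k$. Since $D$ violates (10), $n_k<D^{2\beta+1}e^{Cx}$. If $x\le1$, then $D^{2\beta+1}\gtrsim1+n_k$. If $x>1$, then $n_km_k^{-\beta-1/2}<x^{\beta+1/2}e^{Cx}$, and hence $\ell_k\lesssim x$. In either case,
$$k^{-2b}(d_k+1)^{-2\beta}\lesssim e_k+k^{-2b}\varpi_k^\beta(m_k\ell_k)^{-\beta}.\tag{28}$$
For fixed $k$, $\varpi_k$ is bounded and $e_k$ has the order stated in Theorem 2. Its upper bound follows from Lemma 4 and (16).

The sequence $\ell_k\ge1$ is Lipschitz in $\log k$, so
$$\ell_j/\ell_k\lesssim1+|\log(j/k)|.\tag{29}$$
Let $k_0=\lceil m^{1/a}\rceil$. For $k\le k_0$, $\varpi_k$ is bounded. By (29), the last terms in (28) sum over $k>k_0$ to at most
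$$C\ell_{k_0}^{-\beta}\sum_{k>k_0}k^{-2b}\{1+\log(k/k_0)\}^{2\beta}\lesssim k_0^{1-2b}\ell_{k_0}^{-\beta}\lesssim\sum_{k_0\le k\le2k_0}e_k.$$
The indices $k>n^{1/(2b)}$ show that $\sum_ke_k\gtrsim n^{-(2b-1)/(2b)}$. Together with $\ell_{k_0}\lesssim\log n$, these bounds give $K^{1-2b}\lesssim\sum_ke_k$. With $u_k=\hat g_k-g_k$, Lemma 4 and (16) now imply
$$\sum_{k\le K}E\|u_k\|_\Phi^2+K^{1-2b}+n^{-(2b-1)/(2b)}\lesssim\sum_ke_k.\tag{30}$$

Before clipping, the prediction error equals
$$(\bar Y-\mu_Y)+\sum_{k\le K}u_k(\hat\eta_k)+\Xi-\sum_{k>K}g_k(\eta_k),\qquad \Xi=\sum_{k\le K}\{g_k(\hat\eta_k)-g_k(\eta_k)\}.$$
The first and last terms have mean squares $O(1/n)$ and $O(K^{1-2b})$. After clipping, $\Omega^c$ contributes $O(1/n)$.

Condition on the data, within $\Omega$. By Lemma 2, the correlation matrix of $(\hat\eta_k)_{k\le K}$ has bounded norm. The $u_k$ have $\Phi$-mean zero and $|u_k|\le3L$, so Lemma 3(a,b) gives
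$$E\Big\{\sum_{k\le K}u_k(\hat\eta_k)\Big\}^2\lesssim(1+K\delta^2)\sum_{k\le K}\|u_k\|_\Phi^2+1/n.$$

Lemma 3(a) also gives $|E\Xi|\lesssim\delta$. The derivative of $\Xi$ with respect to $\eta_l$ is
$$\sum_{k\le K}g_k'(\hat\eta_k)(\theta_{kl}-1_{\{k=l\}})+1_{\{l\le K\}}\{g_l'(\hat\eta_l)-g_l'(\eta_l)\}.$$
Apply Lemma 2 on dyadic blocks of $k$. As a vector in $l$, the first term has norm $O(\delta\sum_{2^j\le K}2^{j(3/2-b)})$. Since $\beta\ge2$, the second has mean squared norm $O(\delta^2\sum_{l\le K}l^{2-2b})$. The Gaussian Poincaré inequality $\operatorname{var}\Xi\le E\|\nabla\Xi\|^2$ and (16) give $E\Xi^2\lesssim n^{-(2b-1)/(2b)}$. With (30), this proves the upper bound in Theorem 3.

To obtain (14), note that the first parts of the $e_k$ sum to the order
$$n^{-2\beta/(2\beta+1)}\sum_{k\le n^{1/(2b)}}k^{-2b/(2\beta+1)}+n^{-(2b-1)/(2b)}.$$
The second parts have order $m^{-\beta}k^{a\beta-2b}\ell_k^{-\beta}$ for $k\le k_0$, and $k^{-2b}\ell_k^{-\beta}$ for $k>k_0$. If $2b\ne a\beta+1$, (29) shows that their sum is dominated by the dyadic blocks at $1$ and at $k_0$. $\square$

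*Proof of Theorems 2 and 3: lower bounds.* Take $\mu=0$, $\sigma=1$, $\lambda_k=k^{-a}$, $\phi_1=1$ and $\phi_k(s)=\sqrt2\cos\{(k-1)\pi s\}$ for $k\geq2$. Conditions (G1) and (G2) hold for large $L$.

Let $D_k$ be the smallest positive integer $D$ with $D^{2\beta+1}e^{D^2/m_k}\ge n_k$. Then $D_k\le\lceil n_k^{1/(2\beta+1)}\rceil$ and $D_k\le\lceil\sqrt{m_k\ell_k}\rceil$, so
$$k^{-2b}D_k^{-2\beta}\gtrsim e_k.\tag{31}$$

Let $w$ be the Meyer wavelet. It is a real Schwartz function with orthonormal integer translates, whose Fourier transform vanishes on $[-2,2]$. Put $w_{kj}(x)=w(D_kx-j)$ for $1\le j\le D_k$, and $a_k=ck^{-b}D_k^{-\beta}$. For signs $o_{kj}$, with $k$ in any finite set, define
$$F=\sum_{k,j}o_{kj}a_kw_{kj}(\eta_k),\qquad\Pr(Y=\pm1|X)=(1\pm F)/2.$$
For small $c$ we have $|F|\le1/2$, and (G3) holds after centering the components.

*Separation.* Consider $u=\sum_jy_jw_{kj}$, for which $\int u=0$ and $\int u^2=\|y\|^2/D_k$. Rapid decay of $w$ gives, for $A\ge2$ and uniformly in $D_k$,
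$$\int_{|x|>A}u^2+\Big(\int_{|x|>A}|u|\Big)^2\lesssim A^{-2}\|y\|^2/D_k.$$
For a large fixed $A$, it follows that $\inf_z\int_{-A}^A(u-z)^2\ge\|y\|^2/(2D_k)$. Hence $\operatorname{var}u(\eta_k)\gtrsim\|y\|^2/D_k$.

Any predictor $\tilde F$ induces estimates $\tilde g_k=E(\tilde F|\eta_k)-E\tilde F$, with the data held fixed. By orthogonality, its loss is at least $\sum_k\|\tilde g_k-g_k\|_\Phi^2$. Choose for each $k$ the sign vector whose component is nearest to $\tilde g_k$. Each wrong sign then costs at least a constant times $a_k^2/D_k$.

*Information.* Let $\mathcal O=(S_j,U_j)_{j\le m}$. Its law does not depend on the signs. Given $\mathcal O$, the response is binary with mean $E(F|\mathcal O)\in[-1/2,1/2]$. Changing one sign therefore produces a Kullback–Leibler divergence of at most
$$Cna_k^2E[E\{w_{kj}(\eta_k)|\mathcal O\}]^2.$$
This bound only increases if we condition on more.

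Reveal all other scores. The conditional precision of $\eta_k$ is then $1+\lambda_k\sum_j\phi_k^2(S_j)\le2m_k$. Reveal one further Gaussian measurement of $\eta_k$ that raises the precision to exactly $2m_k$. The conditional law is now $N(\bar\eta,v)$ with $v=1/(2m_k)$, and $\bar\eta\sim N(0,1-v)$ has density at most one. By Plancherel's identity, the expectation above is at most
$$\int\{w_{kj}*N(0,v)\}^2\le D_k^{-1}e^{-4vD_k^2}\le D_k^{-1}e^{-D_k^2/m_k}.$$
The divergence is thus at most $Cc^2$.

For small $c$, Pinsker's inequality shows that under a uniform prior each sign is misclassified with probability at least $1/4$. As in Assouad's lemma, the risk is at least a constant times $\sum_ka_k^2$. By (31), a single $k$ gives Theorem 2, and increasing finite sets give Theorem 3. $\square$

*Proof of Theorem 4.* In this proof let $K=\lceil n^{1/(b+1)}\rceil$, $w=2\lceil c_2K^2/n\rceil$ and $A=c_3K^{-b}$. Since $1/2<b<1$, we have $w\to\infty$ and $w^2/K\to0$.

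Start from the cosine model above, with law $P_0$ for $X$. Form $\lfloor K/w\rfloor$ disjoint blocks of $w$ consecutive indices in $(K,2K]$. Rotate the eigenfunctions within blocks by a block diagonal orthogonal matrix $O$, keeping the eigenvalues, and call the new law $P_O$. With $k$ ranging over the first half of every block, put
$$F_O=A\sum_k(\cos\eta_k-e^{-1/2}),\qquad Y=F_O+N(0,1).$$
The new covariance is at most twice the old one as a quadratic form, and the rotated eigenfunctions have frequencies $O(K)$. Thus (G1)–(G3) hold. Let $\Pi_O$ project onto the columns of $O$ that enter $F_O$.

The projectors of rank $w/2$ in $\mathbb R^w$ include $\exp(cw^2)$ elements at mutual Hilbert–Schmidt distance at least $c\sqrt w$ (Pajor, 1998). The Gilbert–Varshamov bound over this alphabet gives $\exp(cKw)$ matrices $O$ with $\|\Pi_O-\Pi_{O'}\|_{HS}^2\gtrsim K$ for $O\ne O'$.

Let $\zeta$ be the vector of standardized cosine scores in the blocks. Eigenvalues within a block agree up to a factor $1+O(w/K)$, so $\eta=B\zeta$ with $\|B-O^T\|\lesssim w/K$. Hence $\mathrm{KL}(P_O,P_0)\lesssim w^2/K$. The divergence of the full sample from $\{P_0\otimes N(0,1)\}^n$ is at most
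$$Cn(w^2/K+A^2K)\lesssim(c_2+c_3^2/c_2)Kw.$$
Choose $c_2$ small and then $c_3$ small. By Fano's inequality, any rule for identifying $O$ fails with probability at least $1/2$ under some $O$.

Under $P_0$, the expected Hessian of $F_O$ with respect to $\zeta$ is within $CAw/K$ of $-Ae^{-1/2}\Pi_O$ in operator norm. Projection onto Hermite polynomials of degree two gives
$$E_0(F_O-F_{O'})^2\ge\tfrac12\|E_0\nabla^2(F_O-F_{O'})\|_{HS}^2\gtrsim A^2K.$$
Each $F_O$ has Lipschitz constant at most $CA\sqrt K$, and $|E_0F_O|\lesssim Aw$. Gaussian concentration therefore gives $E_0F_O^4\lesssim A^4K^2$. By the Paley–Zygmund inequality, for some $c>0$,
$$P_0(|F_O-F_{O'}|>2cA\sqrt K)\ge4c.$$

Consequently, a predictor $\tilde F$ can satisfy $P_0(|\tilde F-F_O|>cA\sqrt K)<2c$ for at most one $O$. For some true $O$, it fails to do so with probability at least $1/2$. By Pinsker's inequality, $P_O$ and $P_0$ differ by $o(1)$ in total variation. The risk under that $O$ is therefore at least a constant times $A^2K\asymp n^{-(2b-1)/(b+1)}$. $\square$
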